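# The price of strong fairness in must-link constraints: lower bounds, algorithms and an exact limit

Claude

*Autonomous unpublished manuscript*

**Abstract** Davidson, Bai, Tran and Ravi showed that it is **NP**-complete to decide whether a clustering can divide a protected group evenly while satisfying a set of must-link constraints. We ask what fraction of the constraints may have to be broken. We consider one binary protected variable, impose no objective on cluster quality, and assume that no must-link component has more protected members than the quota of a cluster. The worst possible fraction is then exactly 1/3. As the quota and the number of clusters both grow, the worst fraction converges to a constant $\rho^*=0.191\ldots$, the maximum of a function defined by Euclid's algorithm. The lower bound follows from a majorization theorem for matrices with constant row and column sums. The upper bounds come from efficient randomized algorithms that always divide the group evenly and protect every constraint separately. When the quota is large enough, one of them breaks each constraint with probability below 0.196, for any number of clusters.

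**Keywords** Clustering · Fairness · Must-link constraints · Lower bounds · Majorization

## 1 Introduction

Suppose that a school divides its students into classes. It wants the students who need language support to be spread evenly, and it has promised to keep certain students together. The first requirement is a form of group-level fairness. The second is a simple form of individual-level fairness, which asks that similar people be treated alike (Dwork et al. 2012). When the two conflict, the school needs to know how many promises it must break and whether the risk can be shared among the students.

**Motivation.** Davidson et al. (2023) give efficient algorithms that modify a clustering so that it becomes fair for one binary protected status variable (PSV). They also model individual-level fairness by must-link (ML) constraints, each requiring two items to share a cluster. Their Theorem 3 states that deciding whether both requirements can be met is **NP**-complete. It does not say how severe the conflict can be. We determine how much of the ML guidance any method can guarantee to retain, whatever its running time.

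Items with the protected status are called **special**. Throughout, there are $k\ge2$ clusters and $N\ge k$ special items.

**Definition 1** (Davidson et al. 2023) A clustering is **strongly fair** if every cluster holds $\lfloor N/k\rfloor$ or $\lceil N/k\rceil$ special items.

A **block** is a connected component of the graph of ML constraints, and its **weight** is its number of special items. A constraint is **broken** if its items lie in different clusters. A block that is too heavy for any cluster must obviously be split. We are mainly interested in the conflict that remains when every block would fit on its own.

**Definition 2** For an integer $b\ge2$, consider all instances with $N=kb$, at least one ML constraint, and no block of weight above $b$. The **price** $\varphi(k,b)$ is the supremum, over these instances, of the smallest fraction of constraints broken by a strongly fair clustering.

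**A Function Defined by Euclid's Algorithm.** Tile an $a\times b$ rectangle by repeatedly cutting off the largest possible square. Let $S(a,b)$ be the sum of the *cubes* of the side lengths. For example, $S(5,8)=5^3+3^3+2^3+1^3+1^3=162$. Define

$$L(x)=1-\frac{S(x,1)}{x^2}\quad(x>0),\qquad \rho^*=\max_{0<x\le1}L(x).\tag{1}$$

**Summary of Main Contributions.**

1. Among nonnegative matrices with row sums $a$ and column sums $b$, the one built by Euclid's algorithm majorizes all others (Theorem 1). Hence, for disjoint cliques of $a$ special items and quota $b$, the smallest possible fraction of broken constraints is exactly $\frac{a}{a-1}L(a/b)$ (Corollary 1).
2. If no block has weight above $b=\lfloor N/k\rfloor$, one can efficiently sample a strongly fair clustering that breaks each constraint with probability at most $1/3$. This constant is best possible (Theorem 2).
3. Under the same assumption, probability at most $0.1956+O(b^{-1/2})$ is achievable for every $k$ (Theorem 3 and Corollary 2). Already for $k=5$, there are instances with arbitrarily large $b$ in which 19% of the constraints must be broken.
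4. We determine the limit of $\varphi(k,b)$ as $k\to\infty$ for every $b$, and prove that
$$\varphi(k,b)=\rho^*+O(k^{-1/4}+b^{-1}),\qquad 0.1911<\rho^*<0.1917$$
(Theorem 5 and Proposition 1).

**Organization.** Sect. 2 reviews earlier work and translates the problem into one about matrices. Sect. 3 proves the lower bound. Sect. 4 gives algorithms for any number of clusters, and Sect. 5 matches the lower bound when there are many clusters. Sect. 6 discusses limitations and open questions.

## 2 Related work and background

### 2.1 Previous work on pairwise guidance and on splitting groups

The reduction of Davidson et al. (2023) encodes 3-PARTITION by disjoint cliques of special items. Our examples have the same form, with cliques of equal size. Andreev and Räcke (2006) used 3-PARTITION to show that exactly balanced graph partitioning has no finite approximation ratio unless **P** = **NP**. This is one reason to compare the number of broken constraints with the total number of constraints.

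Brubach et al. (2020, 2021) studied bounds on the probability of separating a pair as a notion of fairness, in combination with metric clustering objectives. Our guarantees are of this type, with the added requirement that every outcome meet exact quotas.

The wrap-around rule of McNaughton (1959) is the classical way to split jobs among machines, and we use a randomly rotated version of it. Extensible bin packing (Dell'Olmo and Speranza 1999) also concerns items that fit individually but not collectively. It measures total overflow, whereas we count separated pairs.

Maximizing the sum of squared entries of a table with given margins arises in normalizing the Rand index (Hubert and Arabie 1985). The related minimum-entropy coupling problem is **NP**-hard (Kovačević et al. 2015). The greedy coupling of Kocaoglu et al. (2017) approximates it within an additive constant; see Compton et al. (2023). For constant margins, that greedy rule produces the Euclidean matrix of Sect. 3. Loukaki (2023) used Euclid's algorithm to construct arrays with constant margins and minimum support. Thus the matrix itself is not new. Theorem 1 shows that it is exactly optimal for every separable convex objective that treats the entries alike, a statement of which we know no earlier proof.

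### 2.2 An observation relating clusterings to matrices

Blocks of weight zero can be placed intact in any cluster, so we ignore them. Let the other blocks have weights $s_1,\dots,s_m$. A **plan** is a nonnegative $m\times k$ matrix $P$ with row sums $s_i$. The **loss** of block $i$ is

$$\operatorname{loss}_i(P)=1-\sum_{c=1}^k (P_{ic}/s_i)^2 .$$

**Lemma 1** *Given a rational plan $P$ with column sums $b_1,\dots,b_k$, one can sample in polynomial time a clustering in which cluster $c$ always has $\lfloor b_c\rfloor$ or $\lceil b_c\rceil$ special items. Blocks of weight one stay intact. If $s_i\ge2$, each constraint of block $i$ is broken with probability at most $\frac{s_i}{s_i-1}\operatorname{loss}_i(P)$.*

**Proof** The plans whose column sums lie in the intervals $[\lfloor b_c\rfloor,\lceil b_c\rceil]$ form an integral polytope, because bipartite incidence matrices are totally unimodular (Schrijver 1998). Decomposing $P$ into vertices gives a random integral plan $Y$ with $\mathbb E Y=P$. Since the loss is concave, $\mathbb E\operatorname{loss}_i(Y)\le\operatorname{loss}_i(P)$.

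Distribute the special items of block $i$ uniformly at random, with $Y_{ic}$ of them in cluster $c$. Each non-special item independently chooses a uniformly random special item of its block, called its **anchor**, and joins that item's cluster.

Given $Y$, two distinct special items of the block are separated with probability

$$\frac{s_i^2-\sum_cY_{ic}^2}{s_i(s_i-1)}=\frac{s_i}{s_i-1}\operatorname{loss}_i(Y).$$

A pair containing a non-special item is separated with probability $\operatorname{loss}_i(Y)$, which is zero if $s_i=1$. □

## 3 A Euclidean construction and proof of the lower bound

We first define $S$ formally. Let $S_0=0$, and for $0\le a\le b$ let

$$S_{n+1}(a,b)=S_{n+1}(b,a)=a^3+S_n(a,b-a).$$

By induction, $S_n(a,b)\le S_{n+1}(a,b)\le ab\min(a,b)$. So $S=\lim S_n$ exists. It is symmetric and homogeneous of degree three, and it satisfies $S(a,b)=a^3+S(a,b-a)$ for $a\le b$.

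**Lemma 2** *(a) If $0<x'\le x$, then $(x'/x)^3S(x,1)\le S(x',1)\le S(x,1)$. In particular, $L$ is locally Lipschitz on $(0,\infty)$.*

*(b) For all $a,b\ge0$, we have $a^2b-a^3/3\le S(a,b)\le ab\min(a,b)$. In particular, $0\le L(x)\le x/3$ and $L(x)\ge1-1/x$.*

**Proof** (a) Each $S_n$ is continuous, and it is a homogeneous cubic polynomial on each of finitely many cones. We show by induction that its partial derivatives are nonnegative inside these cones.

Let $a<b$, and evaluate $S_n$ and its derivatives at $(a,b-a)$. The two partial derivatives of $S_{n+1}$ at $(a,b)$ are

$$3a^2+\partial_1S_n-\partial_2S_n\qquad\text{and}\qquad\partial_2S_n .$$

Euler's identity for homogeneous functions and $\partial_1S_n\ge0$ give $(b-a)\,\partial_2S_n\le3S_n\le3a^2(b-a)$. Hence both derivatives are nonnegative.

It follows that $S$ is nondecreasing in each argument. Therefore $S(x,1)\ge S(x',1)\ge S(x',x'/x)=(x'/x)^3S(x,1)$.

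(b) The upper bound was noted above. For integers $a,b$, we prove the lower bound by induction on $a+b$. It is clear if $ab=0$. If $0<a\le b$, then

$$S(a,b)\ge a^3+a^2(b-a)-a^3/3=a^2b-a^3/3 .$$

The last expression equals $b^2a-b^3/3+(b-a)^3/3$, so the bound also holds with the arguments exchanged. Homogeneity and continuity extend it to real arguments. □

**The Euclidean Matrix.** Let $a,b>0$ and $ma=kb$. We build an $m\times k$ matrix $E$ with row sums $a$ and column sums $b$, starting from the zero matrix. At each stage there are $n_R$ **live rows**, each lacking an amount $\alpha$, and $n_C$ **live columns**, each lacking an amount $\beta$. All other rows and columns are full. Initially $(n_R,n_C,\alpha,\beta)=(m,k,a,b)$. While $\alpha,\beta>0$, apply one of the following steps.

- **Row step** ($\alpha\le\beta$). Match each live column with a different live row and write $\alpha$ in the matched cells. The matched rows cease to be live, and $\beta$ becomes $\beta-\alpha$.
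- **Column step** ($\alpha>\beta$). Do the same with the roles of rows and columns exchanged.

With $\nu=m/b=k/a$, the equations $n_R=\nu\beta$ and $n_C=\nu\alpha$ hold throughout. So the required matchings exist. The process ends because $n_R+n_C$ decreases, and it ends with every row and column full. A step writes $\nu\min(\alpha,\beta)$ entries of value $\min(\alpha,\beta)$. Consequently,

$$\sum_{i,c}E_{ic}^2=\nu S(a,b)=ma^2\bigl(1-L(a/b)\bigr).\tag{2}$$

We write $t_+=\max(t,0)$.

**Theorem 1** *Let $P$ be a nonnegative $m\times k$ matrix with all row sums $a$ and all column sums $b$. For every $\lambda\ge0$,*

$$\sum_{i,c}(P_{ic}-\lambda)_+\le\sum_{i,c}(E_{ic}-\lambda)_+ .\tag{3}$$

*Thus the entries of $E$ majorize those of $P$. In particular, $\sum P_{ic}^2\le\sum E_{ic}^2$.*

**Proof** The two sides of (3) agree if $\lambda=0$ or $\lambda\ge\min(a,b)$. Assume that $0<\lambda<\min(a,b)$.

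Form the bipartite graph on all rows and columns whose edges are the cells with $P_{ic}>\lambda$. A component with $p$ rows and $q$ columns has at least $p+q-1$ edges, and their entries sum to at most $\min(pa,qb)$. Its contribution to the left side of (3) is therefore at most

$$F(p,q)=\min(pa,qb)-\lambda(p+q-1).$$

Next, consider the cells written so far at any stage of the construction of $E$. They form a forest in which each tree contains exactly one live row or column. All trees with a live row have the same numbers $u=(p_u,q_u)$ of rows and columns. All trees with a live column have the same numbers $v=(p_v,q_v)$. Initially $u=(1,0)$ and $v=(0,1)$. A row step replaces $v$ by $u+v$, and a column step replaces $u$ by $u+v$. Thus $u,v$ always form a basis of $\mathbb Z^2$, and

$$p_ua-q_ub=\alpha,\qquad q_vb-p_va=\beta,\qquad n_Ru+n_Cv=(m,k).\tag{4}$$

The entries of the two kinds of tree sum to $q_ub$ and $p_va$, respectively.

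Stop at the first stage with $\min(\alpha,\beta)\le\lambda$. All entries written so far exceed $\lambda$, and no later entry does. The right side of (3) is therefore $n_RF(u)+n_CF(v)$.

Let $(p,q)$ be a nonzero vector of nonnegative integers. Write $(p,q)=yu+zv$ with $y,z\in\mathbb Z$. By (4),

$$F(p,q)=yF(u)+zF(v)+\min(y\alpha,z\beta)-\lambda(y+z-1).$$

We claim that

$$\min(y\alpha,z\beta)\le\lambda(y+z-1).\tag{5}$$

Suppose that the last step was a row step; the other possibility is symmetric. Then $\alpha>\lambda\ge\beta\ge0$, and $v=u+v'$ for a nonnegative vector $v'$.

*Case 1: $y,z\ge0$.* If one of them is zero, the left side of (5) is zero and the right side is nonnegative. Otherwise $z\beta\le z\lambda\le\lambda(y+z-1)$.

*Case 2: $y<0$.* Since $(p,q)$ has a positive coordinate, $z\ge1$. Hence $y\alpha\le y\lambda\le\lambda(y+z-1)$.

*Case 3: $z<0$.* Now $(p,q)=(y+z)u+zv'$, which forces $y+z\ge1$. Hence $z\beta\le0\le\lambda(y+z-1)$.

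This proves (5), so $F(p,q)\le yF(u)+zF(v)$. Sum this inequality over the components of the graph of $P$, including isolated vertices. Their vectors $(p,q)$ sum to $(m,k)$, so their coordinates $(y,z)$ sum to $(n_R,n_C)$. This gives (3). The statement about squares follows from $t^2=2\int_0^\infty(t-\lambda)_+\,d\lambda$ for $t\ge0$. □

Majorization gives $\sum f(P_{ic})\le\sum f(E_{ic})$ for every continuous convex function $f$ (Marshall et al. 2011). For example, $E/(ma)$ is a minimum-entropy coupling of the uniform distributions on $m$ and $k$ points. For clustering, we obtain the following lower bound.

**Corollary 1** *Let $a\ge2$ and $b$ be integers with $ma=kb$. Suppose that the ML constraints form $m$ disjoint cliques of $a$ special items each, and that there are no other special items. The smallest fraction of constraints broken by a strongly fair clustering is exactly $\frac a{a-1}L(a/b)$.*

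**Proof** Strongly fair clusterings correspond to integral matrices $P$ with row sums $a$ and column sums $b$. Such a clustering breaks $(ma^2-\sum P_{ic}^2)/2$ of the $ma(a-1)/2$ constraints. The matrix $E$ is integral, so Theorem 1 and (2) give the result. □

Table 1 lists examples. Each can be scaled to arbitrarily large cliques without changing $L(a/b)$.

**Table 1** Lower bounds on the fraction of broken constraints

| Cliques $m$ | Clusters $k$ | $S(k,m)$ | $L(a/b)=L(k/m)$ |
|---|---|---|---|
| 3 | 2 | 10 | $1/6=0.1666\ldots$ |
| 5 | 3 | 37 | $8/45=0.1777\ldots$ |
| 8 | 5 | 162 | $38/200=0.19$ |
| 21 | 13 | 2871 | $678/3549=0.1910\ldots$ |
| 50 | 31 | 38864 | $9186/48050=0.19117\ldots$ |

## 4 Algorithms for any number of clusters

We now allow arbitrary ML graphs, unequal blocks and non-special items.

**The Wrap-Around Rule.** Suppose that some blocks have total weight $M>0$, and that $k$ clusters have nonnegative integer capacities summing to $M$. Lay the blocks out as consecutive arcs of a circle of length $M$, and do the same with the capacities. Rotate the second arrangement by a uniformly random integer in $\{0,\dots,M-1\}$. The lengths of the overlaps form an integral plan.

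**Theorem 2** *Suppose that every block has weight at most $\lfloor N/k\rfloor$. One can sample in polynomial time a strongly fair clustering that breaks each constraint with probability at most $1/3$. Hence $\varphi(k,b)\le1/3$ for all $k,b$. Equality holds for $k=2$ and $b=3$.*

**Proof** Let $b=\lfloor N/k\rfloor$, and fix quotas in $\{b,b+1\}$ that sum to $N$. While there are both a block of weight $b$ and a cluster of quota $b$, assign the block to the cluster and remove both. Afterwards, every remaining weight is strictly smaller than every remaining quota.

If any blocks remain, apply the wrap-around rule to them, ordering the special items of each block randomly along its arc. Let $g$ be the average remaining quota. Two consecutive positions have a cluster boundary between them with probability at most $1/g$. Two distinct special items in a block of weight $s$ are at expected distance $(s+1)/3$. So they are separated with probability at most $(s+1)/(3g)\le1/3$. Non-special items follow anchors and inherit this bound.

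Corollary 1 with three cliques of size two gives $\varphi(2,3)=1/3$. □

The example for $1/3$ has very small blocks. For heavier blocks we can do much better by keeping one block intact in each cluster and wrapping the others around the remaining space. We need two lemmas. For independent uniform $U,U'\in[0,1]$, define

$$h(y)=\mathbb E\min(y,|U-U'|)=\begin{cases}y-y^2+y^3/3,&0\le y\le1,\\ 1/3,&y\ge1,\end{cases}\qquad \rho_1=\max_{y\ge0}\frac{h(y)}{1+y}.$$

**Lemma 3** *The function $h(y)/(1+y)$ is increasing on $[0,1/2]$, and $\rho_1<0.1956$.*

**Proof** The function decreases for $y\ge1$. On $[0,1]$, its derivative has the sign of

$$(1-y)^2(1+y)-h(y)=1-2y+2y^3/3 .$$

This polynomial decreases on $[0,1]$, is positive at $0.5578$ and is negative at $1$. At its root $y_0$, we get $\rho_1=(1-y_0)^2<0.4422^2<0.1956$. □

**Lemma 4** *Under the wrap-around rule, a block of weight $s$ has expected loss at most $\rho_1(1+ks/M)$.*

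**Proof** First let the rotation be uniform on the real interval $[0,M)$. The loss of the block is the probability that two independent uniform points of its arc fall in different clusters. Their distance along the arc is $d=s|U-U'|$. Given the points, one of the $k$ boundaries falls between them with probability at most $\min(1,kd/M)$. With $y=M/(ks)$, the expected loss is thus at most $h(y)/y\le\rho_1(1+1/y)$.

All arcs have integer lengths. So for an integer $n$ and $0\le t\le1$, the plan at rotation $n+t$ is $(1-t)P(n)+tP(n+1)$, where $P(n)$ is the plan at rotation $n$. By concavity, the average loss over integer rotations is at most the average over real rotations. □

It remains to choose the intact blocks. We use the rejective sampling design of Hájek (1964). The resulting cancellation is of the kind familiar from volume sampling (Deshpande et al. 2006). The quotas need not be equal.

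**Theorem 3** *Let $b_1,\dots,b_k$ be integer quotas summing to $N$, and suppose that every block has weight at most $\min_cb_c$. One can sample in polynomial time a clustering that meets every quota exactly and keeps blocks of weight at most one intact. Each constraint in a block of weight $s\ge2$ is broken with probability at most $\frac s{s-1}\rho_1$.*

**Proof** If there are $m\le k$ blocks of positive weight, the hypothesis forces $m=k$ and all weights and quotas to be equal. Then no constraint need be broken. For $m>k$, proceed as follows.

1. Choose a set $V$ of $k+1$ blocks with probability proportional to $\prod_{j\in V}s_j$.
2. Remove a uniformly random member of $V$, and call the remaining set $W$.
3. Place the blocks of $W$ intact, one in each cluster.
4. Apply the wrap-around rule to all blocks outside $W$ and the remaining capacities.

Step 1 takes polynomial time by the usual recurrence for elementary symmetric polynomials.

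Let $M(W)=\sum_{j\notin W}s_j$ and $Z=(k+1)\sum_{|V|=k+1}\prod_{j\in V}s_j$. A given set $W$ is chosen with probability $M(W)\prod_{j\in W}s_j/Z$. Fix a block $i$, and let $e$ be the sum of $\prod_{j\in W}s_j$ over all $k$-sets $W$ that avoid $i$. Then

$$\mathbb E\Bigl[\mathbf 1_{i\notin W}\,\frac{ks_i}{M(W)}\Bigr]=\frac{ks_ie}{Z}=\frac{k}{k+1}\Pr(i\in V)=\Pr(i\in W).$$

Block $i$ has no loss when $i\in W$. By Lemma 4,

$$\mathbb E\operatorname{loss}_i\le\rho_1\,\mathbb E\Bigl[\mathbf 1_{i\notin W}\Bigl(1+\frac{ks_i}{M(W)}\Bigr)\Bigr]=\rho_1\bigl(\Pr(i\notin W)+\Pr(i\in W)\bigr)=\rho_1 .$$

Lemma 1 completes the proof. □

**Corollary 2** *Suppose that every block has weight at most $b=\lfloor N/k\rfloor$, where $b\ge4$. One can sample in polynomial time a strongly fair clustering that breaks each constraint with probability at most $\rho_1+3/(\sqrt b-1)$.*

**Proof** Repeatedly merge two blocks whose total weight is at most $b$. At the end, at most one block has weight at most $b/2$. So at most one block $C$ has weight at most $\sqrt b$. Apply Theorem 3 to the merged blocks, with strongly fair quotas. Each constraint outside $C$ is broken with probability at most $\rho_1+1/(\sqrt b-1)$.

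If $C$ exists, gather it in the first cluster. To do so, swap its special items lying elsewhere with an equally large, uniformly random set of special items of that cluster that are not in $C$. Non-special items follow their anchors. The quotas are preserved, and $C$ is now intact. Any other item moves with probability at most $\sqrt b/(b-\sqrt b)=1/(\sqrt b-1)$. A union bound over the two items of a constraint gives the result. □

## 5 The exact price when there are many clusters

We now show that, up to an error that vanishes with $k$, the value in Corollary 1 can be guaranteed for all block weights at once. The next theorem places no restriction on the weights.

**Theorem 4** *Let $Q=\lfloor k^{1/4}\rfloor$. For any ML constraints, one can sample in polynomial time a strongly fair clustering that keeps blocks of weight at most one intact and breaks each constraint in a block of weight $s\ge2$ with probability at most*

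$$\frac s{s-1}\Bigl(L\bigl(sk/N\bigr)+\frac{14}Q\Bigr).$$

**Proof** Rescale so that block $i$ has size $x_i=s_ik/N$ and each cluster has capacity one. By Lemma 1, it suffices to find a random plan with $\mathbb E\operatorname{loss}_i\le L(x_i)+14/Q$ for all $i$. Any plan will do if $Q\le14$, so let $Q>14$. We first build a partial plan on provisional columns of capacity one, treating a block of size $x$ as follows.

*Case 1: $x>Q$.* Leave the block unplaced. Lemma 2(b) gives $L(x)\ge1-1/Q$, so its bound will hold in any plan.

*Case 2: $x<1/Q$.* Pack these blocks intact, opening a new column whenever the next block does not fit. All but the last of these columns have load above $1-1/Q$.

*Case 3: $1/Q\le x\le Q$.* Choose positive integers $p,n\le2Q$ such that $x'=p/n$ satisfies $(1-1/Q)x\le x'\le x$, as follows.

- For $x\le1$, take $p=\lceil Qx\rceil$ and $n=\lceil p/x\rceil$. This works because $Q\le p/x<2Q$.
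- For $x>1$, take $n=\lceil Q/x\rceil$ and $p=\lfloor nx\rfloor$. This works because $Q\le nx<2Q$.

Divide the blocks with the same pair $(p,n)$ into batches of $n$, with at most one incomplete batch. Give each batch $p$ new columns and an $n\times p$ Euclidean matrix with row sums $x'$ and column sums one. Assign its blocks to distinct rows uniformly at random, and discard unused rows. By (2) and Lemma 2(a), the expected sum of squares in the row of a block is

$$S(x',1)\ge(1-3/Q)\,S(x,1)=(1-3/Q)\,x^2\bigl(1-L(x)\bigr).\tag{6}$$

The row of a block in Case 2 has sum of squares $x^2$, which is also at least the right side of (6).

We next count the columns. A complete batch uses no more columns than the total size of its blocks. There are at most $4Q^2$ incomplete batches, each using at most $2Q$ columns. Since $\sum_i x_i=k\ge Q^4$, the number $k'$ of provisional columns satisfies

$$k'\le\frac{k}{1-1/Q}+8Q^3+1\le k\Bigl(1+\frac{11}Q\Bigr).$$

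If $k'>k$, retain a uniformly random set of $k$ columns. Otherwise, add $k-k'$ empty columns. Each entry is retained with probability at least $1-11/Q$, independently of the assignment of rows.

Now the row sums are at most $x_i$ and the column sums are at most one. The total row deficit equals the total column deficit, so the matrix can be completed to a plan by increasing entries. This does not decrease any sum of squares. By (6), each block in Cases 2 and 3 satisfies

$$1-\mathbb E\operatorname{loss}_i\ge(1-11/Q)(1-3/Q)\bigl(1-L(x_i)\bigr)\ge1-L(x_i)-14/Q .\qquad\square$$

The Fibonacci numbers in Table 1 suggest that $L$ might be largest at $x=(\sqrt5-1)/2$. There $S(x,1)=x^3/(1-x^3)$, so $L(x)=(3-\sqrt5)/4=0.19098\ldots$. The last two rows of the table show that the true maximum is slightly larger.

**Proposition 1** *The maximum in (1) exists and satisfies $0.1911<\rho^*<0.1917$. It is attained only at irrational points.*

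**Proof** The maximum exists by Lemma 2, and $L(31/50)>0.1911$. For the upper bound, we apply Lemma 2(b) after a few steps of the recursion for $S$.

*Case 1: $x\le0.55$.* Here $L(x)\le x/3<0.19$.

*Case 2: $0.55\le x\le2/3$.* Three steps give

$$S(x,1)\ge x^3+(1-x)^3+(2x-1)^3+(2-3x)^2(2x-1)-\tfrac13(2-3x)^3=35x^3-60x^2+35x-\tfrac{20}3 .$$

Put $x=5/8+t$, so that $t\ge-0.075$. Then

$$S(x,1)-0.8083x^2\ge\tfrac1{76800}+0.00525\,t+(4.8167+35t)\,t^2\ge\tfrac1{76800}+0.00525\,t+2t^2 .$$

The last quadratic has negative discriminant. Hence $L(x)<0.1917$.

*Case 3: $2/3\le x\le0.7$.* Here $S(x,1)\ge x^3+2(1-x)^3$, so $1-L(x)\ge x+2(1-x)^3/x^2$. With $y=(1-x)/x\ge3/7$, the derivative of this bound is $1-6y^2-4y^3<0$. Its value at $x=0.7$ exceeds $0.81$, so $L(x)<0.19$.

*Case 4: $0.7\le x\le1$.* One step gives $S(x,1)\ge x^3+(1-x)^2x-(1-x)^3/3$. With $y=(1-x)/x\le3/7$, this says that $L(x)\le h(y)/(1+y)$. By Lemma 3, $L(x)\le93/490<0.19$.

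Finally, $L(1)=0$, so consider a rational $x\in(0,1)$. Repeated subtraction takes $(x,1)$ to a pair $(d,d)$, with no earlier tie. For small $|\delta|$, the same steps take $(x+\delta,1)$ to $(d+p\delta,\,d-p'\delta)$, where $p\ge1$ and $p'\ge0$ by (4). These steps contribute a polynomial in $\delta$ to $S(x+\delta,1)$. The next step contributes $\min(d+p\delta,d-p'\delta)^3$, and the remainder is $O(\delta^2)$ by Lemma 2(b). Thus, for some constant $c$,

$$S(x+\delta,1)=S(x,1)+c\delta-\tfrac32d^2(p+p')|\delta|+O(\delta^2).$$

It follows that $L(x+\delta)+L(x-\delta)>2L(x)$ for small $\delta\ne0$. So $x$ is not a maximizer. □

**Theorem 5** *For $b\ge2$, let $\varphi_b=\max_{a\in\{2,\dots,b\}}\frac a{a-1}L(a/b)$. For all $k\ge2$,*

$$\varphi_b-\frac2{k-1}\le\varphi(k,b)\le\varphi_b+\frac{28}{\lfloor k^{1/4}\rfloor}.$$

*Moreover, $\varphi_b=\rho^*+O(1/b)$. Hence $\varphi(k,b)\to\rho^*$ as $k$ and $b$ both tend to infinity.*

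**Proof** The upper bound follows from Theorem 4 by averaging over the constraints.

For the lower bound, fix $a\in\{2,\dots,b\}$ and write $kb=ma+r$ with $0\le r<a$. Take $m$ cliques of $a$ special items, together with $r$ unconstrained special items. Given a strongly fair clustering, let $P$ be the $m\times k$ matrix that records how the cliques are divided.

Form $a$ disjoint copies of this clustering, and arrange their $ar$ unconstrained items arbitrarily into $r$ groups of size $a$. This gives a matrix with $kb$ rows of sum $a$ and $ka$ columns of sum $b$. Theorem 1 and (2) yield

$$a\sum P_{ic}^2\le kb\,a^2\bigl(1-L(a/b)\bigr).$$

Since $ma\ge(k-1)b$, the fraction of broken constraints is

$$\frac a{a-1}\Bigl(1-\frac{\sum P_{ic}^2}{ma^2}\Bigr)\ge\frac a{a-1}\Bigl(1-\frac k{k-1}\bigl(1-L(a/b)\bigr)\Bigr)\ge\frac a{a-1}L(a/b)-\frac2{k-1}.$$

It remains to estimate $\varphi_b$. By Lemma 2(b), $L(a/b)/(a-1)\le2/(3b)$, so $\varphi_b\le\rho^*+2/(3b)$. Conversely, let $x^*$ be a maximizer in (1). For large $b$, taking $a=\lfloor x^*b\rfloor$ and using Lemma 2(a) gives $\varphi_b\ge\rho^*-O(1/b)$. □

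## 6 Discussion, conclusions and future work

We have measured the conflict behind the intractability result of Davidson et al. (2023). Even when every block fits within the quota, no method can guarantee strong fairness while keeping 81% of the ML constraints. Under the same assumption and with large quotas, a simple algorithm keeps each constraint with probability above 80%, for any number of clusters. When the number of clusters also grows, the best guarantee converges to $1-\rho^*$.

The restriction to one PSV cannot be dropped. Let $b\ge k$, and take $kb$ items that have two protected statuses and $k$ further items that have only the second. Join these $k$ items by a clique of ML constraints. This block fits within both quotas. Yet strong fairness for both PSVs puts exactly one of its members in each cluster, which breaks every constraint.

Our algorithms do not control cluster quality or the distance from an initial clustering. The lower bounds hold for all strongly fair clusterings, so they apply to post-processing and fair-by-design methods alike.

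**Future Work:** We have not shown that $\limsup_{b\to\infty}\varphi(k,b)\le\rho^*$ for each fixed $k$. Corollary 2 gives the upper bound $\rho_1$, which exceeds $\rho^*$ by less than $0.005$. It would also be useful to find the exact price when quotas may be missed by a fixed percentage, and to combine our guarantees with a bound on the number of items moved.
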